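# ON EXACTNESS OF LOCAL PRINCIPAL COMPONENT ANALYSIS

Claude

*Autonomous unpublished manuscript*

## Abstract

Let data have a smooth positive density on a connected smooth hypersurface of $\mathbb R^d$. Principal component analysis (PCA) of the distribution in a ball of radius $r$, centered on the hypersurface, fits a hyperplane through the local mean. We determine, in every dimension, when this hyperplane equals the affine tangent plane for all centers and all small radii. Up to a flat factor, the non-flat solutions are open parts of certain isoparametric cones, of the varieties $\det=0$ and $\operatorname{Pf}=0$, and of one cubic cone in $\mathbb R^{27}$. The density may vary only in directions in which the normal is constant. In every other case the error fails to be $o(r^{2\lceil d/2\rceil})$ at some point.

## 1. *Introduction*

Principal component analysis (PCA) fits to a distribution in $\mathbb R^d$ the hyperplane of least mean squared distance. This hyperplane passes through the mean and is orthogonal to the last eigenvector of the covariance matrix. If the data lie on a hypersurface and only those near a point $x$ are used, it serves as an estimate of the tangent plane at $x$. Curvature usually spoils the estimate in two ways: the local mean leaves the tangent plane, and the eigenvector tilts away from the normal.

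Hoppe, DeRose, Duchamp, McDonald, and Stuetzle (1992) use both the position and the direction of these planes to reconstruct a surface. Oue (1996) expanded the eigenvectors in the size of the neighborhood, and observed that the estimate is pulled toward the manifold by an amount which depends on the curvature and on the sampling distribution. Later work provides error bounds (Singer and Wu 2012; Kaslovsky and Meyer 2014; Lim, Oberhauser, and Nanda 2021) and explicit leading terms (Álvarez-Vizoso, Kirby, and Peterson 2018). For a kernel-weighted variant, Levada (2026) shows that the leading tilt vanishes when the mean curvature is parallel. These results stop at a fixed order. In this paper I ask whether the error can be absent altogether: *for which hypersurfaces and which sampling densities is the fitted plane exactly the tangent plane?*

Theorem 1 gives the complete answer for smooth hypersurfaces and smooth positive densities. In $\mathbb R^3$ there are only planes, but curved solutions exist in every dimension $d\ge4$. The proof shows that an exact fit forces the hypersurface to be swept out by isoparametric submanifolds whose Coxeter graph has a symmetry exchanging just two nodes. Theorem 2 treats the case in which only the normal direction is required to be correct, whether the data are centered at their mean or at $x$.

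The closest classifications that I know concern the measure of small balls. Kowalski and Preiss (1987) found the hypersurfaces which meet each ball in the volume of a flat disc, and Nitsche (1995) found the surfaces in $\mathbb R^3$ which bisect small spheres. The idea of extracting curvatures one at a time from heat asymptotics is taken from Savo (2016). The cones in the answer are known minimal hypersurfaces (Cecil and Ryan 2015; Tkachev 2010; Hoppe, Linardopoulos, and Turgut 2017; Ge and Zhou 2023). What is new is that they have the property in question and that there are no others.

## 2. *Fitted Plane of Hypersurface-valued Data*

Throughout, $M$ is a connected embedded $C^\infty$ hypersurface of $\mathbb R^d$, with $d\ge2$ and $k=d-1$. The distribution $P$ has a positive $C^\infty$ density $g$ with respect to the volume of $M$. The normalization of $g$ plays no role.

We write $n$ for a local unit normal and $A=-dn$ for the shape operator, and put $p_m=\operatorname{tr}A^m$. The symbols $\nabla$, $\operatorname{div}$ and $\Delta_M$ refer to $M$, while $D$ and $\Delta$ refer to $\mathbb R^d$. The component of a vector $v$ in $T_xM$ is $v^{\tan}$.

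### 2. 1 Exactness and the Model Cones

For $x\in M$, let $b(x,r)$ and $\Sigma(x,r)$ be the mean and covariance matrix of $P$ conditioned on the ball $B=B(x,r)$. As $r\to0$, the matrix $(k+2)r^{-2}\Sigma$ tends to the projection onto $T_xM$. Hence the last eigenvalue is simple for small $r$. Let $\hat n$ be a corresponding eigenvector. The fitted plane is $b+\hat n^\perp$, and its error is

$$\varepsilon(x,r)=|\langle b-x,n\rangle|+\angle(\mathbb R\hat n,\mathbb Rn).$$

We call $(M,g)$ *exact* if, for each $x\in M$, we have $\varepsilon(x,r)=0$ for all sufficiently small $r$. The plane computed from an iid sample converges to the fitted plane. Thus exactness says that local PCA is consistent for $x+T_xM$ at a fixed small radius.

A *model cone* is a hypersurface $C=\{F=0,\ DF\ne0\}\subset\mathbb R^{d_0}$, where $F$ is one of the following polynomials. Matrix spaces carry the Frobenius norm.

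* **Type I.** The Cartan–Münzner polynomial of a family of isoparametric hypersurfaces of $S^{d_0-1}$ which have $\gamma\ge2$ distinct principal curvatures, all of the same multiplicity $m$. Here $d_0=\gamma m+2$, and $C$ is the cone over the minimal member of the family.
* **Type II.** The determinant on real $\ell\times\ell$ matrices, $\ell\ge3$.
* **Type III.** The Pfaffian on real skew-symmetric $2\ell\times2\ell$ matrices, $\ell\ge3$.
* **Type IV.** The cubic $\operatorname{tr}X^3$ on traceless Hermitian $4\times4$ quaternionic matrices. Here $d_0=27$.

The possibilities in type I are known from the work of Cartan, Münzner and Abresch (see Cecil and Ryan 2015). They are $\gamma=2$ with any $m$, where $F=|u|^2-|v|^2$ on $\mathbb R^{m+1}\times\mathbb R^{m+1}$; $\gamma=3$ with $m=1,2,4,8$; and $\gamma=4$ or $6$ with $m=1,2$.

**Theorem 1.** *The following are equivalent.*

(a) *$(M,g)$ is exact.*

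(b) *For each $x\in M$, $\varepsilon(x,r)=o(r^{2\lceil d/2\rceil})$ as $r\to0$.*

(c) *After a rigid motion, $M$ is an open subset of a hyperplane or of $C\times\mathbb R^{d-d_0}$ for a model cone $C$, and $A\nabla g=0$.*

The condition $A\nabla g=0$ always admits the uniform density. It also admits densities depending on the flat coordinates together with the norm (type I), the singular values (types II and III), or the eigenvalues (type IV).

In particular, only lines and planes occur for $d\le3$. For $d=4$ the only non-flat solution is the cone $x_1^2+x_2^2=x_3^2+x_4^2$. No non-flat solution is complete, in any dimension, since the rays of $C$ end at its missing vertex.

### 2. 2 Expansion of the Local Moments

Let $V=P(B)$ and

$$I_0=\int_B\langle y-x,n\rangle\,dP,\qquad I_1=\int_B(y-x)^{\tan}dP,\qquad I_2=\int_B\langle y-x,n\rangle(y-x)^{\tan}dP,$$

where $n=n(x)$. Then

$$\langle b-x,n\rangle=I_0/V,\qquad(\Sigma n)^{\tan}=I_2/V-I_0I_1/V^2.\tag{1}$$

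Write $\hat n=n+w$ with $w\in T_xM$. The tangential part of the eigenvalue equation shows that $|w|\asymp r^{-2}|(\Sigma n)^{\tan}|$. Since $V\asymp r^k$ and $I_1=O(r^{k+2})$, we have for fixed $x$ and small $r$

$$\varepsilon(x,r)\asymp r^{-k}|I_0|+r^{-k-2}|I_2|.\tag{2}$$

We obtain all terms of these moments from the heat equation. In the rest of this subsection $g$ may have either sign. Let $\chi$ be a cutoff of small support which equals one near a given point of $M$, and put

$$u(z,h)=(2\pi h)^{-d/2}\int_Me^{-|z-y|^2/2h}\chi(y)\,dP(y).$$

Near that point use the coordinates $z=x+tn(x)$, and let

$$\theta=\det(I-tA),\qquad\eta=\log\theta=-\sum_{m\ge1}p_mt^m/m.$$

The function $y\mapsto|z-y|^2$ has its minimum $t^2$ at $x$, with Hessian $2(I-tA)$. Laplace's method therefore gives an expansion, which may be differentiated termwise,

$$u\sim(2\pi h)^{-1/2}e^{-t^2/2h}\sum_{j\ge0}a_j(x,t)h^j,\qquad a_0=ge^{-\eta/2}.\tag{3}$$

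In these coordinates $\Delta=\partial_t^2+\mathcal L$, where

$$\mathcal La=\partial_t\eta\,\partial_ta+\theta^{-1}\operatorname{div}\big(\theta(I-tA)^{-2}\nabla a\big).$$

Substituting (3) into $\partial_hu=\frac12\Delta u$, we obtain

$$(j+t\partial_t)\big(e^{\eta/2}a_j\big)=\tfrac12e^{\eta/2}(\partial_t^2+\mathcal L)a_{j-1},\qquad j\ge1.\tag{4}$$

Put $U_j=a_j(\cdot,0)$ and $N_j=\partial_ta_j(\cdot,0)$. In particular, $U_0=g$ and $N_0=gp_1/2$.

**Lemma 1.** *There are positive constants $\kappa_j$ such that, as $r\to0$,*

$$I_0\sim\sum_{j\ge0}\kappa_{j+1}N_j\,r^{k+2j+2},\qquad I_1\sim\sum_{j\ge0}\kappa_{j+1}\nabla U_j\,r^{k+2j+2},$$

$$I_2\sim\sum_{j\ge0}\kappa_{j+2}(\nabla N_j+A\nabla U_j)\,r^{k+2j+4}.$$

*Proof.* By the Morse lemma, $M$ has coordinates $w\in\mathbb R^k$ near $x$ in which $|y-x|=|w|$. For a smooth compactly supported $\psi$, put $\psi_j=\Delta_w^j\psi(0)/(2^jj!)$. Taylor's formula gives

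$$(2\pi h)^{-k/2}\int\psi e^{-|w|^2/2h}dw\sim\sum\psi_jh^j,\qquad\int_{|w|<r}\psi\,dw\sim\sum\kappa_j\psi_jr^{k+2j},$$

where $\kappa_j=\omega_k/\prod_{i=1}^j(k+2i)$ and $\omega_k$ is the volume of the unit ball.

It remains to compute the moments with the Gaussian weight in place of the ball. For $X\in T_xM$, differentiation under the integral shows that the Gaussian versions of $I_0$, $\langle I_1,X\rangle$ and $\langle I_2,X\rangle$ are $(2\pi h)^{1/2}$ times

$$h\,\partial_tu,\qquad h\,Xu,\qquad h^2D^2u(X,n)=h^2\big(X(\partial_tu)+(AX)u\big),$$

evaluated at $t=0$. Now insert (3). ∎

## 3. *Curvatures of an Exact Hypersurface*

Call a smooth function $f$ on $M$ *null* if $A\nabla f=0$, that is, if $Xf=0$ for every $X\in\operatorname{im}A$. Smooth functions of null functions are null. By (2) and Lemma 1, condition (b) is equivalent to

$$N_j=0\ \text{ and }\ U_j\text{ is null},\qquad 0\le j\le\lfloor k/2\rfloor.\tag{5}$$

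The case $j=0$ says that $M$ is minimal and $g$ is null. In this section we find what the remaining cases say.

### 3. 1 Null Functions

We use a standard fact about relative nullity (Dajczer and Tojeiro 2019). Where $A$ has constant rank, $\ker A$ is integrable, its leaves are open parts of affine subspaces, and $n$ is constant along them.

Let $f$ be null, with gradient $\xi$ and Hessian $\Phi$. Differentiating $A\xi=0$ and using the Codazzi equation, we get

$$\nabla_\xi A=-A\Phi,\qquad A\Phi=\Phi A.\tag{6}$$

The second identity follows from the first by symmetry. The Gauss equation gives $R(X,Y)\xi=0$. Hence $\Phi$ also satisfies the Codazzi equation $(\nabla_X\Phi)Y=(\nabla_Y\Phi)X$.

**Lemma 2.** *Let $M$ be minimal and let $f,f'$ be null. Then $\langle\nabla f,\nabla f'\rangle$ and all $\operatorname{tr}\Phi^j$ are null. In particular, $\Delta_Mf$ is null.*

*Proof.* The gradient of $\langle\nabla f,\nabla f'\rangle$ is $\Phi\nabla f'+\Phi'\nabla f$, where $\Phi'$ is the Hessian of $f'$. It is annihilated by $A$ because of (6).

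For the traces, it suffices by continuity to work where $A$ has constant rank and the eigenvalues of $\Phi$ have constant multiplicities. For small $s$, the map $x\mapsto x+s\xi(x)$ takes values in $M$, preserves $n$, and has differential $I+s\Phi$. The shape operator at the image point is therefore $A(I+s\Phi)^{-1}$. Its trace vanishes for all small $s$. Consequently

$$\operatorname{tr}(AQ)=0\tag{7}$$

for the projection $Q$ onto any eigenspace $E$ of $\Phi$.

Let $\varphi$ be the eigenvalue on $E$. Let $Y$ be a unit vector with $AY=\lambda Y$, $\lambda\ne0$, and $\Phi Y=\varphi'Y$. Such vectors span $\operatorname{im}A$, so it suffices to prove $Y\varphi=0$. We use the identity $Q(\nabla_X\Phi)Q=(X\varphi)Q$.

Suppose $\varphi'=\varphi$. By (7), $\dim E\ge2$. For a unit vector $X\in E$ orthogonal to $Y$,

$$Y\varphi=\langle(\nabla_Y\Phi)X,X\rangle=\langle(\nabla_X\Phi)Y,X\rangle=(X\varphi)\langle Y,X\rangle=0.$$

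Suppose $\varphi'\ne\varphi$. Take an orthonormal basis $X_i$ of $E$ with $AX_i=\lambda_iX_i$, and put $q_i=\langle(\nabla_{X_i}Q)X_i,Y\rangle$. Differentiate $\Phi Q=Q\Phi$ and $AQ=QA$ along $X_i$, apply the results to $X_i$, and pair with $Y$. With the Codazzi equations this gives

$$Y\varphi=(\varphi-\varphi')q_i,\qquad\langle(\nabla_YA)X_i,X_i\rangle=(\lambda_i-\lambda)q_i.$$

Thus all $q_i$ have a common value $q$. Now differentiate (7) along $Y$. We have $\operatorname{tr}(A\nabla_YQ)=0$, since $A$ preserves $E$ and $E^\perp$ while $\nabla_YQ$ maps each into the other. Hence

$$0=\sum_i(\lambda_i-\lambda)q=-\lambda q\dim E.$$

So $q=0$ and $Y\varphi=0$. ∎

### 3. 2 Recovery of the Curvatures

We regard $\eta$ and $a_j$ as formal power series in $t$ with coefficients in $C^\infty(M)$. Let $\mathcal G$ be either of the following rings:

1. the even series with null coefficients, in which case $M$ is assumed to be minimal;
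2. the series with constant coefficients.

The second ring is needed only in Section 5. Let $\mathcal G_m$ be the ring of series which agree with an element of $\mathcal G$ modulo $t^m$. Then $\partial_t^2\mathcal G_m\subset\mathcal G_{m-2}$, and

$$\eta,a\in\mathcal G_m\quad\Longrightarrow\quad\mathcal La\in\mathcal G_{m-1}.\tag{8}$$

Indeed, let $\eta^0,a^0\in\mathcal G$ agree with $\eta,a$ modulo $t^m$. Since $A\nabla a^0=0$,

$$\mathcal La=\partial_t\eta^0\,\partial_ta^0+\Delta_Ma^0+\langle\nabla\eta^0,\nabla a^0\rangle+O(t^{m-1}).$$

The three displayed terms belong to $\mathcal G$. For the first ring this follows from Lemma 2, and for the second it is clear.

**Lemma 3.** *Let $g\in\mathcal G$ and $\eta\in\mathcal G_m$, with $m\ge1$. For $0\le j\le m/2$ there are constants $c_j>0$ such that*

$$a_j\in c_j\,gp_m\,t^{m-2j}+\mathcal G_{m-2j+1}.$$

*Proof.* For $j=0$ this follows from $a_0=ge^{-\eta/2}$, with $c_0=1/(2m)$. Let $j\ge1$ and $i=m-2j$, and assume the claim for $j-1$. Both $\eta$ and $a_{j-1}$ lie in $\mathcal G_{i+2}$, so (8) gives

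$$(\partial_t^2+\mathcal L)a_{j-1}\in(i+2)(i+1)c_{j-1}\,gp_m\,t^i+\mathcal G_{i+1}.$$

The series $e^{\pm\eta/2}$ lie in $\mathcal G_{i+1}$ and have constant term one. Multiplication by them therefore preserves each coset $\psi t^i+\mathcal G_{i+1}$. The operator $j+t\partial_t$ multiplies the coefficient of each power $t^s$ by $j+s>0$. Thus (4) proves the claim with

$$c_j=\frac{(i+2)(i+1)}{2(i+j)}\,c_{j-1}.\qquad∎$$

Consider the condition

$$p_m=0\ \text{ for all odd }m,\qquad p_m\ \text{is null for all even }m.\tag{9}$$

Its first half says that the principal curvatures occur in opposite pairs. That is, $M$ is austere in the sense of Harvey and Lawson (1982).

**Proposition 1.** *If $g>0$, then* (5) *implies that $g$ is null and that* (9) *holds. Conversely, if* (9) *holds and $g$ is a null function of either sign, then $I_0$ and $I_2$ vanish to infinite order at $r=0$.*

*Proof.* Use the first ring $\mathcal G$. By the case $j=0$ of (5), $M$ is minimal, $g\in\mathcal G$ and $\eta\in\mathcal G_2$.

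Suppose $\eta\in\mathcal G_m$ with $2\le m\le k$, and apply Lemma 3 with $j=\lfloor m/2\rfloor$. If $m$ is even, then $U_j-c_jgp_m$ is null, and so $p_m$ is null. If $m$ is odd, then $N_j=c_jgp_m$, and so $p_m=0$. In either case $\eta\in\mathcal G_{m+1}$.

It follows that $\theta=e^\eta\in\mathcal G_{k+1}$. Since $\theta$ is a polynomial of degree at most $k$, it lies in $\mathcal G$. So does $\eta$, and this is (9).

Conversely, if $g,\eta\in\mathcal G$, then (4) and (8) show inductively that every $a_j$ lies in $\mathcal G$. Hence every $N_j$ is zero and every $U_j$ is null. Lemma 1 completes the proof. ∎

## 4. *Classification of Exact Hypersurfaces*

### 4. 1 Isoparametric Submanifolds

A submanifold $L$ of Euclidean space is *isoparametric* if its normal bundle is flat and the shape operator of each parallel normal field has constant eigenvalues. Its tangent bundle then splits into subbundles on which the shape operator of a normal vector $\xi$ is the scalar $\langle\xi,v_i\rangle$. The $v_i$ are the *curvature normals*, and the ranks of the subbundles are their *multiplicities*. We use four known results.

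**(F1)** A connected isoparametric submanifold is an open part of a complete one. The latter is the product of a Euclidean space and a compact isoparametric submanifold lying in a sphere (Terng 1985, 1987).

**(F2)** Let $L$ be compact, with curvature normals spanning the normal space. Fix $x\in L$, and let $\mathfrak a$ be the affine normal space at $x$. The hyperplanes $\{x+\xi:\langle\xi,v_i\rangle=1\}$ are the mirrors of a finite reflection group $W$ on $\mathfrak a$. This group preserves the multiplicities. Its only fixed point is the center of the sphere containing $L$, which we take as the origin.

The manifolds parallel to $L$, called *leaves*, partition the ambient space. They are the fibers of a polynomial map, and each meets $\mathfrak a$ in a $W$-orbit. The leaves through points off the mirrors are called *regular*. They are isoparametric, with the same mirrors and multiplicities. The other leaves fill a set of codimension at least two (Terng 1985).

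**(F3)** Regular leaves are taut. In particular, their intersections with open balls are connected (Hsiang, Palais, and Terng 1988).

**(F4)** If $W$ is irreducible and $\dim\mathfrak a\ge3$, the leaves are the orbits of the isotropy representation of a symmetric space with Weyl group $W$ (Thorbergsson 1991).

Each model polynomial $F$ is constant on the leaves of such a partition.

In type I, $\mathfrak a$ is a plane with $\gamma$ mirrors. In polar coordinates $F=\rho^\gamma\cos\gamma\phi$ on $\mathfrak a$, and a chamber is $0<\phi<\pi/\gamma$. Let $\Pi$ be the line bisecting this chamber.

In types II, III and IV, the leaves are the orbits of $SO(\ell)\times SO(\ell)$, $SO(2\ell)$ and $Sp(4)$, respectively. We put $\ell=3$ in type IV. The space $\mathfrak a$ consists of the matrices

$$\operatorname{diag}(s_i),\qquad\operatorname{diag}\begin{pmatrix}0&s_i\\-s_i&0\end{pmatrix},\qquad\tfrac12\operatorname{diag}(s_1+s_2+s_3,\ s_1-s_2-s_3,\ s_2-s_1-s_3,\ s_3-s_1-s_2),$$

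respectively. In all three cases the mirrors are $s_i=\pm s_j$ and have equal multiplicities. A chamber is $s_1>\dots>s_{\ell-1}>|s_\ell|$, and $F$ is a constant multiple of $s_1\cdots s_\ell$ on $\mathfrak a$. Let $\Pi=\{s_\ell=0\}$.

For every type, $\{F=0\}$ is the union of the leaves through the part of $\Pi$ in the closed chamber. The gradient of $F$ is tangent to $\mathfrak a$ along $\mathfrak a$. On this part of $\Pi$ it therefore vanishes only at the origin in type I, and only where $s_{\ell-1}=0$ in the other types.

Let $C_{\rm reg}$ be the union of the regular leaves in $C$. It is open and of full measure in $C$. At a point $s\in\Pi$ of the open chamber we have $T_sC=T_sL\oplus\Pi$. The normal $n$ is constant along $\Pi$ and parallel along the leaf $L$. Thus $A$ vanishes on $\Pi$, and on $T_sL$ it has the eigenvalue $-\alpha(n)/\alpha(s)$ for each mirror $\{\alpha=0\}$. The nonzero principal curvatures are therefore

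$$\pm C_i/|s|\quad\text{in type I},\qquad\pm C_0/s_i\ \ (i<\ell)\quad\text{in types II–IV},\tag{10}$$

where the $C_i$ are positive constants and the two signs have equal multiplicities.

We draw three conclusions from (10). First, $C$ satisfies (9), because $\operatorname{im}A\subset TL$ and the principal curvatures are constant on leaves. Second, the common level sets of the principal curvatures in $C_{\rm reg}$ are the leaves. Third, $|A|\to\infty$ as a point of $C_{\rm reg}$ approaches a zero of $DF$.

### 4. 2 Level Sets of the Principal Curvatures

Let $M$ satisfy (9), and let $Z$ be the space of vectors tangent to $M$ at every point. Since $M$ is minimal, it is real analytic. Hence $Z$ does not change when $M$ is replaced by a nonempty open subset. Locally $M=M'\times Z$, where $M'\subset Z^\perp$ satisfies (9) and has no nonzero vector tangent at every point. For a model cone $Z=\{0\}$: translation along $Z$ preserves the principal curvatures, and by (10) these determine $|x|$.

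Call an open set *generic* if the principal curvatures $\lambda$ have constant multiplicities on it and $\mathcal D=\operatorname{span}\{\nabla\lambda\}$ has constant rank. The union of the generic sets is dense. On a generic set each $\lambda$ is smooth. It is also null, since all $p_m$ are constant along curves tangent to $\operatorname{im}A$. We denote its eigenspace by $E_\lambda$.

**Lemma 4.** *Let $M$ be non-flat and satisfy* (9)*, with $Z=\{0\}$. On a generic set the following hold.*

(i) *The gradient of every null function lies in $\mathcal D$.*

(ii) *Each connected common level set $L$ of the principal curvatures is isoparametric. Its normal bundle is $\mathcal D\oplus\mathbb Rn$, and $n$ is parallel. The curvature normals not orthogonal to $n$ are*

$$v_\lambda=\lambda n+\nabla\lambda/\lambda,\qquad\lambda\ne0,$$

*and $v_\lambda$ has multiplicity $\dim E_\lambda$.*

*Proof.* Let $\mathcal K$ consist of the vector fields $\xi$ such that $A\xi=0$ and $\nabla_X\xi\in E_\lambda$ whenever $X\in E_\lambda$, $\lambda\neq0$. By (6), $\mathcal K$ contains the gradients of null functions.

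For $\xi\in\mathcal K$ and $X\in E_\lambda$, the Codazzi equation gives $(\nabla_\xi A)X=-\lambda\nabla_X\xi$. The $E_\lambda$-component of the left side is $\xi(\lambda)X$. Hence

$$\nabla_X\xi=-\frac{\xi(\lambda)}{\lambda}X,\qquad X\in E_\lambda,\ \lambda\ne0.\tag{11}$$

It follows that inner products of elements of $\mathcal K$ are null. Also, $\mathcal K$ is closed under multiplication by null functions.

We claim that every $\xi\in\mathcal K$ lies in $\mathcal D$. Choose a local frame of $\mathcal D$ among the $\nabla\lambda$. The projection of $\xi$ onto $\mathcal D$ has null coefficients in this frame. So the component $\zeta$ of $\xi$ orthogonal to $\mathcal D$ belongs to $\mathcal K$, and $\zeta(\lambda)=0$ for every $\lambda$. By (11),

$$D_X\zeta=\nabla_X\zeta+\langle AX,\zeta\rangle n=0,\qquad X\in\operatorname{im}A.$$

Starting from a point $x$, follow successively the flows of a local frame of $\operatorname{im}A$ for short times. This produces a submanifold $S$ with $T_xS=\operatorname{im}A$, on which $\zeta$ equals the constant vector $\zeta(x)$. Thus $\zeta(x)\perp n$ on $S$. The leaves of $\ker A$ through $S$ fill a neighborhood of $x$, and $n$ is constant on each of them. Hence $\zeta(x)\in Z=\{0\}$. This proves the claim and (i).

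Next let $f,f'$ be null, with Hessians $\Phi,\Phi'$, and put $\xi=\nabla f$. By (11), both Hessians are scalar on each $E_\lambda$ with $\lambda\ne0$. They also preserve $\ker A$, so $A[\Phi,\Phi']=0$. Differentiating $[A,\Phi']=0$ along $\xi$ and using (6), we get

$$[A,\nabla_\xi\Phi']=[A\Phi,\Phi']=A[\Phi,\Phi']=0.$$

For $X\in E_\lambda$ it follows that

$$\nabla_X(\Phi'\xi)=(\nabla_\xi\Phi')X+\Phi'\Phi X\in E_\lambda.$$

Since $A\Phi'\xi=0$, the field $\Phi'\xi$ belongs to $\mathcal K$ and hence lies in $\mathcal D$. So the Hessian of every null function preserves $\mathcal D$, and by symmetry it preserves $TL=\mathcal D^\perp$.

For $X\in TL$, both $D_X\nabla f=\Phi X$ and $D_Xn=-AX$ now lie in $TL$. Therefore $n$ and our frame of $\mathcal D$ form a parallel normal frame of $L$. Its shape operators are the restrictions of $A$ and of the operators $-\Phi$.

By Lemma 2 and (i), all $\operatorname{tr}\Phi^j$ are constant on $L$. So these shape operators have constant eigenvalues. They commute because the normal bundle is flat, and hence their constant linear combinations also have constant eigenvalues. Thus $L$ is isoparametric.

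Finally, (11) shows that the curvature normal on $E_\lambda$ is $v_\lambda$. The curvature normals on $TL\cap\ker A$ are orthogonal to $n$. ∎

### 4. 3 Necessity of the Model Cones

Clearly (a) implies (b). Assume (b). By Proposition 1, $g$ is null and (9) holds. Suppose that $M$ is not contained in a hyperplane. Apply Lemma 4 to a generic set of the factor $M'$, and fix a point $x$ on a level set $L$.

Since $\mathcal D\subset\ker A$, the points

$$y+\xi,\qquad y\in L,\quad\xi\in\mathcal D_y\text{ small},\tag{12}$$

lie in $M'$ and fill a neighborhood of $x$. The normal at $y+\xi$ is $n(y)$.

Extend $L$ by (F1). A Euclidean factor of the extension would be orthogonal to all these normals, and so would be tangent to $M'$ everywhere. Thus the extension is compact.

The principal curvatures occur in pairs $\pm\lambda$ of equal multiplicity, and

$$v_{\pm\lambda}=\pm\lambda n+\nabla\lambda/\lambda.\tag{13}$$

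These vectors span the normal space $\mathcal D_x\oplus\mathbb Rn$, so (F2) applies. By (12), a neighborhood of $x$ in $M'$ lies in the union of the leaves through the hyperplane $\Pi=x+\mathcal D_x$ of $\mathfrak a$.

Let $\sigma$ be the reflection of $\mathfrak a$ in $\Pi$. By (13) and Lemma 4, it permutes the mirrors of $W$ and preserves their multiplicities. Hence it fixes the origin. It also fixes $x$, and so preserves the chamber containing $x$.

Thus $\sigma$ permutes the simple roots, by which we mean the inward unit normals to the walls of this chamber. They form a basis, and the fixed space of $\sigma$ has codimension one. Therefore $\sigma$ exchanges two simple roots $\alpha,\alpha'$ and fixes the others, and $n$ is proportional to $\alpha-\alpha'$.

Every component of the Coxeter graph contains $\alpha$ or $\alpha'$. Otherwise the roots of some component would be orthogonal to $n$. They would then be orthogonal to every $v_\lambda$, because $v_\lambda$ is proportional to a root not orthogonal to $n$, which must belong to another component. This is impossible, since the $v_\lambda$ span.

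Suppose $\dim\mathfrak a=2$. Then $L$ is an isoparametric hypersurface of a sphere, with $\gamma\ge2$ distinct principal curvatures. Every mirror is $W$-conjugate to one of the two walls, and $\sigma$ exchanges the walls. So all multiplicities are equal, and $\Pi$ bisects the chamber. This is type I.

Suppose $\dim\mathfrak a=\ell\ge3$. Some third node $\beta$ is joined to $\alpha$ or $\alpha'$. By the symmetry $\sigma$, it is joined to both, with the same label. The graph of a finite reflection group has no cycles, so $\beta$ is the only neighbor of $\alpha$ and of $\alpha'$. The graph is therefore connected and has two end nodes attached in the same way to one node. Among the finite Coxeter graphs, only $D_\ell$ has this form, where $D_3=A_3$.

By (F4) the leaves come from a symmetric space with this Weyl group. Up to duality and covering, these spaces are (Helgason 1978, Chapter X)

$$SO_0(\ell,\ell)/SO(\ell)\times SO(\ell),\qquad SO(2\ell,\mathbb C)/SO(2\ell),\qquad\text{and, for }\ell=3,\quad SU^*(8)/Sp(4).$$

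Their isotropy representations are those of types II, III and IV. For $\ell\ne4$ the only nontrivial symmetry of the graph is $s_\ell\mapsto-s_\ell$. For $\ell=4$ the three transpositions are conjugate under triality, which acts on both representations by orthogonal maps permuting the orbits. So we may take $\Pi=\{s_\ell=0\}$.

In every case a model polynomial $F$, regarded as constant along $Z$, vanishes on an open subset of $M$. By analyticity it vanishes on $M$. The points of $M$ in $C_{\rm reg}\times Z$ are dense, because the remaining part of $\{F=0\}$ has codimension at least two. Since $|A|$ is locally bounded on $M$, (10) shows that $M$ contains no zero of $DF$. Hence $M$ is an open subset of $C\times Z$, and (c) holds.

### 4. 4 Sufficiency of the Model Cones

Assume (c). The case of a hyperplane is trivial, so let $M$ be open in $C\times\mathbb R^{d-d_0}$. Fix $x\in M$. Choose $r_0$ so small that, with $B_0=B(x,r_0)$,

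1. the closure of $B_0$ meets $\{F=0\}\times\mathbb R^{d-d_0}$ only in points of $M$;
2. $M\cap B_0$ has real analytic Morse coordinates $w$, $|w|<r_0$, with $|y-x|=|w|$.

By (F2) there is a polynomial map $\pi$ whose fibers are the sets $L\times\{z\}$, with $L$ a leaf.

First take the density $G\circ\pi$, where $G$ is a polynomial. This function is null, since it is constant on the leaves and $\operatorname{im}A$ is tangent to the regular leaves. By Proposition 1, its moments $I_0$ and $I_2$ vanish to infinite order at $r=0$. Each component of these moments has the form $r^k\int_{|w|<1}\psi(rw)\,dw$ with $\psi$ real analytic, and so is analytic for $|r|<r_0$. Hence $I_0=I_2=0$ for all $r<r_0$.

Now let $g$ be the given null density. The set $C_{\rm reg}$ is generic by (10). Lemma 4(i), applied to $g(\cdot,z)$, shows that $g$ is locally constant on $L\times\{z\}$ for every regular leaf $L\subset C$. By (F3) it is constant on $(L\times\{z\})\cap B_0$. Thus $g=G\circ\pi$ almost everywhere on $M\cap B_0$, for a bounded Borel function $G$.

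The image under $\pi$ of the volume of $M\cap B_0$ is a finite measure with compact support. So $G$ is a limit of polynomials in the corresponding $L^1$ norm. The moments are linear in the density and continuous in this norm. Therefore $I_0=I_2=0$ for $r<r_0$, and (2) gives (a). This completes the proof of Theorem 1. ∎

## 5. *Normal Vector Estimation*

Sometimes only the normal direction is wanted. The data may then be centered at their mean, as in Oue (1996), or at $x$, as in Singer and Wu (2012). The second choice replaces $\Sigma$ by

$$\Sigma^0(x,r)=V^{-1}\int_B(y-x)(y-x)^\top dP(y).$$

**Theorem 2.** *The following are equivalent.*

(a) *For each $x\in M$ and all sufficiently small $r$, the normal $n(x)$ is the last eigenvector of both $\Sigma(x,r)$ and $\Sigma^0(x,r)$.*

(b) *Either $(M,g)$ is as in Theorem 1(c), or $g$ is constant and $M$ is an open subset of a round cylinder $S^j\times\mathbb R^{k-j}$ of any radius, $1\le j\le k$.*

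*Proof.* By (1), condition (a) is equivalent to $I_2=0$ and $I_0I_1=0$ for small $r$. These identities hold for exact pairs. They also hold on a round cylinder with constant density, where reflection in the normal line gives $I_1=I_2=0$.

Conversely, assume (a). By Lemma 1, $\nabla N_j+A\nabla U_j=0$ for all $j$. Formal power series have no zero divisors, so at each point either all $N_j$ vanish or all $\nabla U_j$ vanish. If all $N_j$ vanish throughout $M$, then (5) holds and Theorem 1 applies.

Otherwise, let $O$ be a component of the open set where some $N_j\ne0$. On $O$ all $U_j$ are constant, and hence so are all $N_j$, up to the choice of orientation. It follows that $O$ is closed, so $O=M$. In particular $g=U_0$ is constant.

Apply Lemma 3 with the ring of series with constant coefficients, starting from $\eta\in\mathcal G_1$. Taking $j=\lfloor m/2\rfloor$ shows inductively that every $p_m$ is locally constant. So $M$ has constant principal curvatures, and it is not flat. By the theorem of Levi-Civita and Segre (see Cecil and Ryan 2015), it is an open subset of a round cylinder. ∎

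For $d\le4$, the symbol $o$ in Theorem 1(b) cannot be replaced by $O$. With the uniform density, (2) and Lemma 1 give $\varepsilon=O(r^2)$ on a circle and $\varepsilon=O(r^4)$ on every minimal hypersurface, including the catenoid and its product with a line. I do not know the best exponent for $d\ge5$.

Two further problems are not settled here. One is to classify the hypersurfaces for which the last eigenvector of $\Sigma$ alone is normal. The other is to extend Theorem 1 to higher codimension.
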